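\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tF}{\widetilde F}

\begin{document}

\title{An Elementary Proof of the Coreset Theorems\\ for Item Response Theory Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Item Response Theory (IRT) models explain the answers of $n$ examinees to $m$ items through unobserved abilities and item parameters. Frick, Krivo\v{s}ija, and Munteanu (2024) showed that the subproblems that arise in fitting 2PL and 3PL models can be approximated on one small weighted subset, a \emph{coreset}. We derive both of their coreset theorems from a single lemma, whose proof takes less than a page and uses only Chernoff's bound. The idea is to divide each query by its own loss and to lay a grid over the resulting bounded region of the plane. In each cell, the cheapest query controls the overestimation of all others, and the most expensive query controls their underestimation. No VC dimension, recursion, Lewis weights, chaining, or decomposition into scales is needed. The coreset sizes also improve, and the factor $\sqrt m$ disappears from the 3PL bound. One hypothesis of the 3PL theorem was printed with a ratio inverted. We use it in the direction in which the original proof uses it, and we show that this correction is needed.
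\end{abstract}

\tableofcontents

\section{INTRODUCTION}

Item Response Theory (IRT) describes how likely it is that an \emph{examinee} $j\in[n]:=\{1,\ldots,n\}$ solves a test question, or \emph{item}, $i\in[m]$. The probability depends on an ability of the examinee and on two or three parameters of the item, which gives the 2PL and 3PL models their names. All parameters have to be estimated from the table of right and wrong answers.

A standard method fits the items for fixed abilities, then the abilities for fixed items, and repeats. Each half of such a round is a family of optimization problems that share one set of points in the plane and differ in their labels. \citet{FKM24} proposed to replace the points by a \emph{coreset}, a weighted subset that preserves all objectives of the family up to a factor $1\pm\eps$. Their two main results, Theorems~3.2 and~3.3 of that paper,\footnote{Numbers of statements and equations of \citet{FKM24} refer to the arXiv version.} give coresets of sizes
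\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\mu^3}{\eps^4}\big(\log^4 n+\log m\big)\Big)\ \text{ for 2PL},
\qquad
O\Big(\frac{\mu^2\sqrt m}{\eps^2}\big(\log^2 m+\log n\big)\Big)\ \text{ for 3PL}.
\end{equation}
Here $\mu\ge1$ is a complexity parameter of the data. The first coreset consists of examinees and is found in time $\tilde O(n)$. The second consists of items and is found in time $O(m)$. Both constructions succeed with constant probability.

It is easy to show that a suitable sample is accurate for one choice of the parameters, called a \emph{query}. The difficulty is to treat all queries at once, because they form an unbounded set and the losses are not homogeneous. Previous proofs handle this with VC theory, or with empirical process bounds applied at one scale after another. We show that a two-line inequality between pairs of queries is enough.

\subsection{Our Contributions}

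Every IRT loss $\phi$ is $1$-Lipschitz and satisfies $\phi(\lambda t)\le\lambda\phi(t)$ for $\lambda\ge1$. Building on these two properties,
\begin{enumerate}
\item we prove a sampling lemma from Chernoff's bound and one square grid (Lemma~\ref{lem:sampling}),
\item we deduce the 2PL theorem, with size $O(\mu\eps^{-2}\log(\mu m/\eps))$ and time $O(n)$ (Theorem~\ref{thm:2pl}),
\item we deduce the 3PL theorem, with size $O(\mu^2\eps^{-2}\log(\mu n/\eps))$, time $O(m)$, and fewer assumptions than the original proof uses (Theorem~\ref{thm:3pl}).
\end{enumerate}
Each deduction amounts to checking one inequality. The printed hypotheses of the 3PL theorem require a correction, which we explain in Section~\ref{sec:3pl} and justify in Appendix~\ref{app:hyp}.

\subsection{Related Work}

\paragraph{Coresets for IRT}
The 2PL and 3PL models are due to \citet{Birnbaum68}; see \citet{BakerKim04} for their estimation. The analysis of \citet{FKM24} rests on the sensitivity framework \citep{LS10,FSS20}. Their 2PL theorem invokes the recursive construction of \citet{MSSW18}, which needs two VC dimension bounds and an $\ell_1$ subspace embedding to control $\mu$ during the recursion. Their 3PL theorem uses eleven auxiliary statements (A.10 to A.20), which bound sensitivities and VC dimensions separately for right and wrong answers. We know of no other proof of the 3PL theorem.

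\paragraph{Coresets for Logistic Regression}
\citet{MSSW18} introduced $\mu$ and the idea of mixing uniform sampling with importance sampling for the $\ell_1$ norm. \citet{MMR21} obtained size $\tilde O(\mu^2d/\eps^2)$ in dimension $d$ with a distribution that ignores the labels. Together with a union bound, this is the simplest earlier route to the 2PL theorem known to us. It uses symmetrization, the Ledoux--Talagrand contraction principle, and a moment bound for Lewis weights \citep{CP15}. It treats small queries, large queries, and the dyadic scales in between separately. It also requires the loss to stay within a constant of $\max\{t,0\}$, which excludes the bounded losses of the 3PL model. Nearly linear dependence on $\mu$ was reached by \citet{MOP22} within the sensitivity framework, and by \citet{MO24}, who obtain $\tilde O(\mu d/\eps^2)$ by chaining. Up to logarithmic factors, our 2PL size is therefore known, and the contribution is its proof.

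\paragraph{Sampling for General Losses}
\citet{AMOP26} study regularized Lipschitz losses, where the regularizer supplies a growth condition like our~\eqref{eq:growth}. Their bounds are quadratic in the growth parameter when proved by contraction, and nearly linear when proved by chaining. \citet{JLLS24} sparsify approximately symmetric losses under homogeneity conditions related to ours, using weights at many scales. Several of our ingredients are classical. Concentration on a net after a change of density goes back to \citet{Schechtman87}, and sampling from a well-conditioned $\ell_1$ basis to \citet{Clarkson05} and \citet{DDHKM09}. \citet{LS10} already cover queries after normalizing by their total loss. Enclosing a monotone family between two of its members is the idea behind the Glivenko--Cantelli theorem. The step that we have not found in earlier work is the comparison~\eqref{eq:compare}, which lets one grid serve all scales.

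\section{PRELIMINARIES}

\paragraph{IRT Models}
Item $i$ has a vector $\alpha_i=(a_i,b_i)^T$ and a guessing parameter $c_i\in[0,1/2]$. Examinee $j$ has a vector $\beta_j=(\theta_j,-1)^T$. These vectors are the columns of $A\in\REAL^{2\times m}$ and $B\in\REAL^{2\times n}$. The label $Y_{ij}$ is $-1$ for a wrong answer and $1$ for a right one. With $t=\alpha_i^T\beta_j$, the negative log-likelihoods of these two outcomes are, respectively,
\[
g_i(t)=-\ln\frac{1-c_i}{1+e^{t}}
\qquad\text{and}\qquad
h_i(t)=-\ln\Big(c_i+\frac{1-c_i}{1+e^{-t}}\Big).
\]
This is the 3PL model. The 2PL model has $c_i=0$, so that its loss is $\ln(1+e^{-Y_{ij}t})$. Our sampling argument uses only the following properties of these functions.

\begin{definition}\label{def:adm}
A loss $\phi\colon\REAL\to(0,\infty)$ is \emph{admissible} if it is $1$-Lipschitz, $\frac14\le\phi(0)\le2$, and $\phi(\lambda t)\le\lambda\phi(t)$ for all $t\in\REAL$ and $\lambda\ge1$.
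\end{definition}

\begin{lemma}\label{lem:loss}
For $c_i\in[0,1/2]$, the losses $t\mapsto g_i(\pm t)$ and $t\mapsto h_i(\pm t)$ are admissible.
\end{lemma}

\paragraph{Coresets for a Family of Objectives}
The subproblems in both theorems have the form
\begin{equation}\label{eq:F}
F(z)=\sum\nolimits_{\ell\in[N]}\phi_\ell(z_\ell),\qquad z=Z\eta,\quad\eta\in\REAL^2,
\end{equation}
where $Z\in\REAL^{N\times2}$ is $B^T$ or $A^T$. We put the labels into the losses $\phi_\ell$, so that all objectives of a family share the same $Z$. A weight vector $w\in\REAL_{\ge0}^N$ is a \emph{$(1+\eps)$-coreset} for $F$ if
\[
\Big|\sum\nolimits_{\ell\in[N]}w_\ell\phi_\ell(z_\ell)-F(z)\Big|\le\eps F(z)\qquad\text{for all }z=Z\eta .
\]
Its \emph{size} is the number of nonzero weights. We seek one $w$ for the entire family.

Let $y^+$ and $y^-$ be the positive and negative parts of a vector $y$. For a matrix $X$ and $p\in\{0,1\}$, let $\mu_p(X)=\sup_{\eta\ne0}\|(X\eta)^+\|_p/\|(X\eta)^-\|_p$. \citet{FKM24} call $X$ \emph{$\mu$-complex} if both quantities are at most $\mu$. We need only $\mu_1(X)\le\mu$. Applied to $-\eta$, it gives
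\begin{equation}\label{eq:mu}
\|X\eta\|_1\le(1+\mu)\,\|(X\eta)^+\|_1 .
\end{equation}

\paragraph{Constructing the Sample}
We assume $N\ge2$ and fix a two-dimensional subspace $V\subseteq\REAL^N$ that contains the columns of $Z$. If $Z$ has smaller rank, we add standard basis vectors to span $V$. One step of Gram--Schmidt type gives a good basis.

\begin{lemma}\label{lem:basis}
In time $O(N)$ one can find a basis $u,v$ of $V$ with $\|u\|_1=\|v\|_1=1$ such that the norm $\|su+tv\|_*:=\max\{|s|,|t|\}$ satisfies $\|z\|_*\le2\|z\|_1$ for all $z\in V$.
\end{lemma}

We draw $k$ indices $\ell_1,\ldots,\ell_k$ independently from the distribution $p$ and estimate $F$ by $\tF$, where
\begin{equation}\label{eq:sample}
p_\ell=\frac13\Big(\frac1N+|u_\ell|+|v_\ell|\Big),
\qquad
\tF(z)=\frac1k\sum_{r=1}^k\frac{\phi_{\ell_r}(z_{\ell_r})}{p_{\ell_r}} .
\end{equation}
Thus each draw of $\ell$ adds $1/(kp_\ell)$ to $w_\ell$, and the labels are never read. The draws take time $O(N+k)$ with the alias method \citep{Vose91}. If $k\ge N$, we return the exact coreset $w=(1,\ldots,1)$ instead. The size is therefore at most $\min\{k,N\}$ and the time is $O(N)$.

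The analysis uses Chernoff's bound in the following form \citep[Theorem~1.1]{DP09}. Let $W$ be the average of $k$ independent random variables with values in $[0,L]$ and expectation $1$. For $\gamma\in(0,1)$, each of the events $W>1+\gamma$ and $W<1-\gamma$ has probability at most $\exp(-\gamma^2k/(3L))$.

\section{CORESETS FOR IRT MODELS}

\subsection{2PL Models}

We begin with the lemma that serves both models. It makes no assumption on the data, and it covers every query whose loss is not too small compared with its norm.

\begin{lemma}\label{lem:sampling}
Let $\kappa\ge1$ and $\eps,\delta\in(0,1/2)$. Fix $M$ objectives of the form~\eqref{eq:F} with admissible losses, and draw one sample~\eqref{eq:sample} of size
\[
k\ge\frac{576\,\kappa}{\eps^2}\,\ln\frac{1250\,\kappa^2M}{\eps^2\delta}.
\]
With probability at least $1-\delta$, each of these objectives $F$ satisfies $|\tF(z)-F(z)|\le\eps F(z)$ for all $z\in V$ with
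\begin{equation}\label{eq:growth}
\|z\|_1\le\kappa F(z).
\end{equation}
\end{lemma}

We describe the idea here and give all proofs in Appendix~\ref{app:proofs}. The goal is to keep the ratio $R=\tF/F$ close to $1$. For a single query this is Chernoff's bound. For two queries and \emph{every} sample, admissibility gives
\begin{equation}\label{eq:compare}
F(y)\le F(z)\quad\Longrightarrow\quad R(z)\le R(y)+3\,\Big\|\frac{z}{F(z)}-\frac{y}{F(y)}\Big\|_* .
\end{equation}
By~\eqref{eq:growth}, the normalized queries $z/F(z)$ lie in a square of side $4\kappa$, which we cut into cells of side at most $\eps/6$. A cell may contain queries of very different magnitudes. However, \eqref{eq:compare} says that within the cell $R$ decreases as the loss grows, up to an error of $\eps/2$. So it suffices to test the cheapest and the most expensive query of each cell.

For the 2PL model, \eqref{eq:mu} shows that all queries satisfy~\eqref{eq:growth} with $\kappa=1+\mu$. This gives the first theorem.

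\begin{theorem}\label{thm:2pl}
Suppose that $X_{(i)}=(-Y_{ij}\beta_j^T)_{j\in[n]}$ satisfies $\mu_1(X_{(i)})\le\mu$ for every $i\in[m]$, and let $\eps,\delta\in(0,1/2)$. In time $O(n)$ one can sample a weighted set of $O\big(\frac{\mu}{\eps^2}\log\frac{\mu m}{\eps\delta}\big)$ examinees that, with probability at least $1-\delta$, is a $(1+\eps)$-coreset for the 2PL objectives of all $m$ items.
\end{theorem}

Since $\ln(\mu/\eps)\le\mu/\eps$, for constant $\delta$ this is within the first bound of~\eqref{eq:old}. The proof does not use the special form of $\beta_j$, so it also applies with items and examinees exchanged.

\subsection{3PL Models}\label{sec:3pl}

We now fix the items and consider the objective of examinee $j$,
\begin{equation}\label{eq:3pl}
\sum\nolimits_{i:\,Y_{ij}=-1}g_i(\alpha_i^T\eta)+\sum\nolimits_{i:\,Y_{ij}=1}h_i(\alpha_i^T\eta),\qquad\eta\in\REAL^2 .
\end{equation}
The losses vary from item to item, and $h_i$ is bounded and non-convex when $c_i>0$. Neither fact matters to Lemma~\ref{lem:sampling}.\footnote{Equation~(9) of \citet{FKM24} has $h_i(-\alpha_i^T\eta)$ where their likelihood~(8) gives $h_i(\alpha_i^T\eta)$. Lemma~\ref{lem:loss} covers both signs, and everything below holds for either version.} We only have to verify~\eqref{eq:growth}, and the wrong answers alone yield $\kappa=6\mu^2$. Let $X'_{(j)}$ and $X''_{(j)}$ consist of the rows $-Y_{ij}\alpha_i^T$ with $Y_{ij}=-1$ and with $Y_{ij}=1$, respectively.

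\begin{theorem}\label{thm:3pl}
Let $\alpha_i\in\REAL^2$ and $c_i\in[0,1/2]$ for $i\in[m]$, and let $\eps,\delta\in(0,1/2)$. Suppose that for every $j\in[n]$ we have $\mu_1(X'_{(j)})\le\mu$ and
\begin{equation}\label{eq:ratio}
\|X''_{(j)}\eta\|_1\le2\mu\,\|X'_{(j)}\eta\|_1\qquad\text{for all }\eta\in\REAL^2 .
\end{equation}
In time $O(m)$ one can sample a weighted set of $O\big(\frac{\mu^2}{\eps^2}\log\frac{\mu n}{\eps\delta}\big)$ items that, with probability at least $1-\delta$, is a $(1+\eps)$-coreset for the 3PL objectives of all $n$ examinees.
\end{theorem}

For constant $\delta$ the size is $O(\mu^2\eps^{-2}\log(mn))$. This is clear if $\mu/\eps\le m$, and otherwise the size is at most $m<\mu/\eps$. We thus improve the second bound of~\eqref{eq:old} by a factor of $\sqrt m$. We need no bound on $\mu_0$ or on the complexity of $X''_{(j)}$. The size is also independent of $\max_i\ln(1/c_i)$, which the original proof treats as a constant.

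\paragraph{The Printed Hypotheses}
\citet{FKM24} print~\eqref{eq:ratio} with $X'_{(j)}$ and $X''_{(j)}$ interchanged. Their proof uses the direction~\eqref{eq:ratio}, in the step $\|X\beta_j\|_1\le(1+2\mu_1)\|X'\beta_j\|_1$ of their Lemma~A.12. Lemma~\ref{lem:printed} shows that nothing is lost by following the proof. Under their convention that all $a_i$ are positive, the printed statement is true because no input meets its hypotheses. Without that convention, it is false.

The hypotheses of Theorem~\ref{thm:3pl} can be met, since we allow $a_i$ of either sign, but they too fail if all $a_i$ are positive. In that case Lemma~\ref{lem:sampling} applies directly. For example, suppose that all $c_i\ge c_0>0$ and that every examinee fails at least $\rho m$ items, where $\rho>0$. Since $g_i\ge c_i$, every objective is at least $c_0\rho m$. For any $D\ge1$, the choice $\kappa=D/(c_0\rho)$ then covers all queries with $\|A^T\eta\|_1\le Dm$.

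\paragraph{Fitting the Items}
In the other half of a round, the guessing parameter is a variable. Neither theorem concerns this case, but Lemma~\ref{lem:sampling} extends to it at a logarithmic cost.

\begin{corollary}\label{cor:item}
Let $F_i(\alpha,c)$ be the 3PL objective of item $i$ for fixed abilities. Let $\kappa\ge1$ and $c_0,\eps,\delta\in(0,1/2)$. With probability at least $1-\delta$, a sample of $O\big(\frac{\kappa}{\eps^2}\log\frac{\kappa m}{c_0\eps\delta}\big)$ examinees preserves $F_i(\alpha,c)$ up to a factor $1\pm\eps$ for all $i\in[m]$, $c\in[c_0,1/2]$, and $\alpha\in\REAL^2$ with $\|B^T\alpha\|_1\le\kappa F_i(\alpha,c)$.
\end{corollary}

\section{CONCLUSIONS}

Both coreset theorems for IRT models follow from Chernoff's bound at two queries per cell of a planar grid. The argument treats right and wrong answers alike, and the two models differ only in the value of $\kappa$. The number of cells grows exponentially with the dimension, so the method does not replace the chaining arguments that give nearly linear dependence on $d$. It would be interesting to find a natural condition under which 3PL models with positive $a_i$ have small coresets for all queries.

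\appendix

\section{OMITTED PROOFS}\label{app:proofs}

\subsection{Details on the Losses and the Basis}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Each of the losses has the form $\phi=-\ln P$, where
\[
P(t)=c+(d-c)\,q(t)\in(0,1),\qquad q(t)=\frac1{1+e^{\pm t}},\qquad 0\le c\le\tfrac12\le d\le1 .
\]
Indeed, $(c,d)=(0,1-c_i)$ for $g_i$, and $(c,d)=(c_i,1)$ for $h_i$. Since $|P'|=(d-c)q(1-q)\le P$, we have $|\phi'|\le1$. Since $P(0)=(c+d)/2\in[\frac14,\frac34]$, we have $\phi(0)\in[\ln\frac43,\ln4]\subset[\frac14,2]$.

Let $\lambda\ge1$. From $(1+x)^\lambda\ge1+x^\lambda$ for $x\ge0$ we get $q(t)^\lambda\le q(\lambda t)$. The number $P(t)$ is the average of $1$, $q(t)$, and $0$ with weights $c$, $d-c$, and $1-d$. Convexity of $x\mapsto x^\lambda$ therefore gives
\[
P(t)^\lambda\le c+(d-c)\,q(t)^\lambda\le P(\lambda t),
\]
which is $\phi(\lambda t)\le\lambda\phi(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
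Start from any basis $u,y$ of $V$, scaled so that $\|u\|_1=1$. Let $\sigma\in\{-1,0,1\}^N$ be the vector of signs of $u$, so that $\sigma^Tu=1$. Let $v$ be $y-(\sigma^Ty)u$, scaled so that $\|v\|_1=1$. Then $\sigma^Tv=0$. For $z=su+tv$ it follows that
\[
|s|=|\sigma^Tz|\le\|z\|_1\qquad\text{and}\qquad|t|=\|z-su\|_1\le2\|z\|_1.\qedhere
\]
\end{proof}

\subsection{Bounding the Sampling Error}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
By a union bound, it suffices to treat one objective $F$ with failure probability $\delta/M$. Let $Q=\{z\in V:\|z\|_1\le\kappa F(z)\}$ and $R=\tF/F$. By the definition of $p$ and by Lemma~\ref{lem:basis},
\begin{equation}\label{eq:coord}
|z_\ell|\le(|u_\ell|+|v_\ell|)\|z\|_*\le3p_\ell\|z\|_*\quad(z\in V),
\qquad\qquad
\|z\|_*\le2\kappa F(z)\quad(z\in Q).
\end{equation}

\emph{One query.} Let $z\in Q$. The losses are $1$-Lipschitz and at least $1/4$ at zero, so
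\begin{equation}\label{eq:N}
N\le4F(0)\le4\big(F(z)+\|z\|_1\big)\le8\kappa F(z).
\end{equation}
Using $1\le3Np_\ell$, \eqref{eq:coord}, and~\eqref{eq:N}, we obtain
\[
\phi_\ell(z_\ell)\le2+|z_\ell|\le\frac1N\cdot16\kappa F(z)+(|u_\ell|+|v_\ell|)\cdot2\kappa F(z)\le48\kappa\,p_\ell F(z).
\]
Hence $R(z)$ is an average of $k$ independent variables with values in $[0,48\kappa]$ and expectation $1$. By Chernoff's bound, each of the events $R(z)>1+\eps/2$ and $R(z)<1-\eps/2$ has probability at most $\pi:=\exp(-\eps^2k/(576\kappa))$.

\medskip
\emph{Two queries.} By~\eqref{eq:coord}, each function $z\mapsto\phi_\ell(z_\ell)/p_\ell$ is $3$-Lipschitz on $V$ with respect to $\|\cdot\|_*$. So is $\tF$, which is an average of such functions. Let $y,z\in V$ with $\lambda:=F(z)/F(y)\ge1$. Admissibility gives $\tF(\lambda y)\le\lambda\tF(y)$, and thus
\[
\tF(z)\le\tF(\lambda y)+3\|z-\lambda y\|_*\le\lambda\tF(y)+3\|z-\lambda y\|_* .
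\]
Dividing by $F(z)=\lambda F(y)$ proves~\eqref{eq:compare}.

\medskip
\emph{All queries.} By~\eqref{eq:coord}, the points $z/F(z)$ with $z\in Q$ lie in the square $\{x\in V:\|x\|_*\le2\kappa\}$. Partition it into $T=\lceil24\kappa/\eps\rceil^2\le625\kappa^2/\eps^2$ cells of $\|\cdot\|_*$-diameter at most $\eps/6$.

Fix a finite set $S\subseteq Q$, and group its elements $z$ by the cell that contains $z/F(z)$. In each group choose an element $z_{\min}$ that minimizes $F$ and an element $z_{\max}$ that maximizes $F$. These choices do not depend on the sample. Except with probability $2T\pi\le\delta/M$, all groups satisfy $R(z_{\min})\le1+\eps/2$ and $R(z_{\max})\ge1-\eps/2$. In that case, \eqref{eq:compare} gives for every $z$ in a group
\[
1-\eps\le R(z_{\max})-\frac\eps2\le R(z)\le R(z_{\min})+\frac\eps2\le1+\eps .
\]

Finally, take finite sets $S_1\subseteq S_2\subseteq\cdots\subseteq Q$ whose union is dense in $Q$. The events that $|R-1|>\eps$ somewhere on $S_r$ increase with $r$, and each has probability at most $\delta/M$. Hence so does their union. Outside this union, $|R-1|\le\eps$ holds on all of $Q$, because $R$ is continuous.
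\end{proof}

\subsection{Deducing the 2PL and 3PL Theorems}

In both proofs the losses are admissible by Lemma~\ref{lem:loss}, and the running time is the $O(N)$ established after~\eqref{eq:sample}. It remains to verify~\eqref{eq:growth} for all queries.

\begin{proof}[Proof of Theorem~\ref{thm:2pl}]
Take $Z=B^T$. The objective of item $i$ is $F(z)=\sum_j\ln(1+e^{-Y_{ij}z_j})$. For $z=Z\eta$, the entries of $X_{(i)}\eta$ are $-Y_{ij}z_j$. By~\eqref{eq:mu} and $\ln(1+e^t)\ge\max\{t,0\}$,
\[
\|z\|_1=\|X_{(i)}\eta\|_1\le(1+\mu)\|(X_{(i)}\eta)^+\|_1\le(1+\mu)F(z).
\]
Apply Lemma~\ref{lem:sampling} with $N=n$, $M=m$, and $\kappa=1+\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3pl}]
Take $Z=A^T$, let $F$ be the objective~\eqref{eq:3pl} of examinee $j$, and let $z=Z\eta$. The entries of $X'_{(j)}\eta$ are the $z_i$ with $Y_{ij}=-1$. By~\eqref{eq:ratio}, \eqref{eq:mu}, $g_i(t)\ge\max\{t,0\}$, and $h_i>0$,
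\[
\|z\|_1=\|X'_{(j)}\eta\|_1+\|X''_{(j)}\eta\|_1\le(1+2\mu)(1+\mu)\|(X'_{(j)}\eta)^+\|_1\le6\mu^2F(z).
\]
Apply Lemma~\ref{lem:sampling} with $N=m$, $M=n$, and $\kappa=6\mu^2$.
\end{proof}

This completes the proofs of the two theorems.

\subsection{Letting the Guessing Parameter Vary}

\begin{proof}[Proof of Corollary~\ref{cor:item}]
As in \citet{FKM24}, we discretize $c$. Take a grid in $[c_0,1/2]$ with $O(\kappa/(c_0\eps))$ points and spacing at most $c_0\eps/(80\kappa)$. Apply Lemma~\ref{lem:sampling} with $Z=B^T$ and parameters $2\kappa$ and $\eps/2$ to the objectives given by all pairs of an item and a grid point.

Let $F=F_i(\alpha,c)$ be as in the statement, and round $c$ to the grid. The derivative of either loss with respect to $c$ is at most $\max\{1/(1-c),1/c\}\le1/c_0$ in absolute value. So each loss changes by at most $\eps/(80\kappa)$. We have $n\le8\kappa F$ by~\eqref{eq:N}, and the weights sum to at most $3n$. The objective therefore changes by at most $0.1\eps F$, and its estimate by at most $0.3\eps F$. In particular, the rounded query satisfies~\eqref{eq:growth} with $2\kappa$. The total error is at most $0.3\eps F+\frac\eps2\cdot1.1F+0.1\eps F\le\eps F$.
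\end{proof}

\section{ON THE HYPOTHESES OF THE 3PL THEOREM}\label{app:hyp}

As printed, Theorem~3.3 of \citet{FKM24} assumes for every $j$ that
\begin{equation}\label{eq:printed}
X'_{(j)}\text{ and }X''_{(j)}\text{ are $\mu$-complex},
\qquad
\sup_{\eta\ne0}\frac{\|X'_{(j)}\eta\|_1}{\|X''_{(j)}\eta\|_1}\le2\mu_1,
\end{equation}
where $\mu_1\in[1,\mu]$ is the bound on their $\mu_1$-complexity. The following lemma settles this literal statement, with and without the convention $a_i>0$. It is not used in the proofs above.

\begin{lemma}\label{lem:printed}
\begin{enumerate}
\item If all $a_i$ are positive, then no input satisfies~\eqref{eq:printed} with finite $\mu$.
\item If the $a_i$ may have either sign, then for every $n\ge4$ there is an input with $m=8n$ that satisfies~\eqref{eq:printed} with $\mu=3$, and for which every simultaneous $(1+\eps)$-coreset with $\eps<1/2$ has size at least $m/8$.
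\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, note that $X'_{(j)}(1,0)^T$ and $X''_{(j)}(-1,0)^T$ have only positive entries. At least one of the two matrices is nonempty, and its complexity is infinite.

For the second claim, let all $c_i=1/4$. A \emph{block of scale $r$} consists of the four items $(\pm r,\pm r)^T$. Take $n$ large blocks of scale $1$ and $n$ small blocks of scale $\tau=1/(5m)$. Examinee $j$ fails the $j$-th large block and all small blocks, and solves all other items.

Both $X'_{(j)}$ and $X''_{(j)}$ are unions of blocks. Each block is closed under negation, so both matrices have $\mu_1=1$. For $\eta\ne0$, at least one of the four rows of a block has a negative product with $\eta$, so both have $\mu_0\le3$. The ratio in~\eqref{eq:printed} equals $(1+n\tau)/(n-1)\le2$.

Let $w$ be a simultaneous coreset. At $\eta=0$ every loss equals $\ln\frac83$ or $\ln\frac85$, which gives
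\[
\sum\nolimits_iw_i\le\frac32\cdot\frac{\ln(8/3)}{\ln(8/5)}\,m\le4m .
\]
Now take $\eta=(\theta,-1)^T$ with $\theta\to\infty$. The $h_i$ are bounded, and $g_i(\alpha_i^T\eta)/\theta\to\max\{a_i,0\}$. After division by $\theta$, the objective of examinee $j$ therefore tends to $2+2n\tau>2$. If $w$ vanished on the $j$-th large block, the weighted objective divided by $\theta$ would tend to at most $4m\tau<1$. This contradicts $\eps<1/2$. Hence $w$ has a nonzero entry in each of the $n=m/8$ large blocks.
\end{proof}

For fixed $\eps$ and large $m$, the size $m/8$ exceeds the bound $O(\sqrt m\log^2m)$ of~\eqref{eq:old}. The printed ratio therefore cannot replace~\eqref{eq:ratio} in Theorem~\ref{thm:3pl}.

\end{document}
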